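\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
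\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\MaxIE}{\mathrm{MaxIE}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{An Exact Oracle Reduction from the Maximum-Volume Inscribed Ellipsoid
to the Minimum-Volume Covering Ellipsoid in the Real-Number Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lifting and polarity reduce the minimum-volume covering ellipsoid (MinCE) of a
point set exactly to the maximum-volume inscribed ellipsoid (MaxIE) of a
polytope. In the other direction, the polarity process of Khachiyan and Todd
obtains the MaxIE as the limit of a sequence of MinCE computations, and K.~Sun
recently proved that it converges linearly at an instance-dependent rate. We
show that finitely many MinCE computations suffice. In the real-number model
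with square roots and an exact MinCE oracle, the MaxIE of a polytope given by
$m$ inequalities and an interior point can be computed exactly with
$\mathcal O(m^2)$ oracle calls and a number of operations polynomial in $m$.
These bounds do not depend on the numerical data, and no nondegeneracy is
assumed. The calls are adaptive and have polynomial size, in dimensions larger
than that of the polytope. The two extremal ellipsoid problems are thus
polynomially equivalent as exact problems. The main tool is a universality
theorem: a nonsingular real zero of any square system of quadratic equations
can be recovered exactly from a sufficiently close approximation and a single
MinCE. In particular, every real number field is generated by the coefficients
of the MinCE of a finite set of rational points.
\end{abstract}

\section{Introduction}\label{sec:intro}
Two extremal ellipsoid problems are known to be tractable. The first asks for
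the maximum-volume inscribed ellipsoid $\MaxIE(P)$ of a bounded polyhedron
\begin{align}\label{eq:P}
    P=\{x\in\R^n: a_i^\top x\le1,\ \forall i\in[m]\}.
\end{align}
The second asks for the minimum-volume covering ellipsoid (MinCE) of a finite
set of points. When the center of the ellipsoid is prescribed, polarity
exchanges the two problems. When the center is free, the known relation is
one-sided. The center of a MinCE can be prescribed at the price of one more
dimension, and so MinCE reduces exactly to MaxIE \cite{KT}. We know of no earlier
exact reduction in the opposite direction.

Khachiyan and Todd \cite{KT} suggested an iteration in its place. Their
\emph{polarity process} covers the polar of $P-x$ by its MinCE, takes the polar
of that ellipsoid, and moves $x$ to the center of the resulting inscribed
ellipsoid. K.~Sun \cite{Sun} recently proved that the process converges linearly,
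with a contraction factor that depends on the instance and the starting point.
This expresses the MaxIE as a limit. It leaves open whether the inscribed
problem is intrinsically harder than the covering problem, in the sense that no
bounded number of MinCE computations determines it.

Both problems can be approximated in polynomial time, so this question concerns
exact solutions. We use the real-number model \cite{BSS}, in which the reduction
from MinCE to MaxIE also takes place.

\begin{definition}[Oracle model]\label{def:model}
An \emph{operation} is an addition, subtraction, multiplication, division,
square root, or comparison of real numbers; the constants of an algorithm are
rational. A \emph{call} submits a finite set of points that affinely spans some
$\R^p$ and receives the exact center $c$ and matrix $Q$ of its MinCE,
$\{y:(y-c)^\top Q(y-c)\le1\}$.
\end{definition}

We prove that $\mathcal O(m^2)$ calls of polynomial size compute $\MaxIE(P)$
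exactly. There are two obstacles. The first is algebraic. Even when the facets
that touch the MaxIE are known, the ellipsoid is a critical point of the
determinant on a space of \emph{indefinite} matrices, whereas a MinCE maximizes
the determinant over positive definite ones. The second is combinatorial. A
facet may miss the MaxIE by an arbitrarily small amount, so no accuracy fixed in
advance reveals which facets touch.

\subsection{Related work}
Interior-point methods compute an inscribed ellipsoid with at least $e^{-\xi}$
times the maximum volume \cite{NN,KT,Nem,Ans}. Anstreicher's bound is
$\mathcal O(m^{3.5}\log(mR/\xi))$ operations, where $R$ is the ratio of the radii
of two concentric balls that sandwich $P$. Approximating a MinCE requires no
such ratio \cite{Kha}. For centered problems there are also methods based on
leverage scores \cite{CCLY}, including recent methods with doubly logarithmic
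dependence on the accuracy for nondegenerate instances \cite{LYJGH}. All of these
return approximations.

The closest work is \cite{KT,Sun}. Besides the rate described above, Sun proves
that the log-volume of the polar MinCE is a convex differentiable function of the
center, and he reports an unpublished convergence proof by X.~A.~Sun. We do not
use these results, although our Lemma~\ref{lem:curvature} is a relative of Sun's
quadratic growth estimate. The constraints that are linear in the ellipsoid
variables, which we use throughout, are those of the paraboloid subproblem of
\cite{KT}.

Several of our ingredients are standard. Writing quadratic equations as linear
equations in a rank-one matrix is Shor's lifting \cite{Shor}. Characterizing a
solution as the equality case of a convexity inequality is the idea behind the
Brezis--Ekeland principle \cite{BE}. Fixing the status of one constraint per round
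goes back to Tardos \cite{Tar}. Crossing an unbounded range of scales by solving a
system of equations exactly is used by Vavasis and Ye \cite{VY} and by V\'egh
\cite{Veg}. Our initial centering is a variant of the linear programming
formulation of a point of maximal symmetry \cite{BF}.

\subsection{Our contributions}
All statements refer to the model of Definition~\ref{def:model}.
\begin{itemize}
    \item \textbf{An exact reduction.} For every polytope \eqref{eq:P},
    Algorithm~\ref{alg:main} returns $\MaxIE(P)$ after $\mathcal O(m^2)$ calls and
    $m^{\mathcal O(1)}$ operations (Theorem~\ref{thm:main}). No radius ratio,
    accuracy parameter, or condition number enters these bounds.

    \item \textbf{Universality of MinCE.} One call of polynomial size solves a
    system of $N$ quadratic equations in $N$ unknowns exactly, under an explicit
    smallness condition of Kantorovich type (Theorem~\ref{thm:root}). The system
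    need not come from a convex problem, or from an optimization problem at all.
    As a consequence, every real number field arises from the MinCE of a
    rational point set (Corollary~\ref{cor:fields}).

    \item \textbf{Identification without nondegeneracy.} After a preliminary
    normalization, $\mathcal O(m)$ calls either find an inequality that does not
    touch the MaxIE, however small its slack, or return the MaxIE itself
    (Section~\ref{sec:reduction}).
\end{itemize}
The result is structural. The calls take place in high dimension and must be
answered exactly, and we claim no improvement in the running time of
approximation algorithms.

\subsection{Notation and organization}
We write $[p]=\{1,\dots,p\}$, and $\Sym^p$ for the symmetric $p\times p$
matrices. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the
operator norm of a matrix. Spaces of matrices carry the inner product
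$\ip{X}{Y}=\tr(X^\top Y)$ and its norm $\|\cdot\|_F$. We put
$\sym X=(X+X^\top)/2$ and $J_p=\Diag(I_p,-1)\in\Sym^{p+1}$, and abbreviate
$J=J_n$. Volumes are normalized so that the unit ball has volume one. Boundedness
of $P$ implies $m\ge n+1\ge2$. We fix
\[
    K:=2^{m+6}\ge256 .
\]

Section~\ref{sec:prelim} sets up coordinates. Section~\ref{sec:onecall} describes
what one call can compute. Section~\ref{sec:local} analyzes two local steps near
the MaxIE, and Section~\ref{sec:reduction} assembles the reduction.

\section{Preliminaries}\label{sec:prelim}
\subsection{Parameterization of an ellipsoid}
To an ellipsoid $\E=\{c+Bu:\|u\|\le1\}$ we associate the matrix of its dual
quadric,
\begin{align}\label{eq:Gamma}
    \Gamma=T(B,c)\,J\,T(B,c)^\top
    =\begin{bmatrix}BB^\top-cc^\top&c\\c^\top&-1\end{bmatrix},
    \qquad
    T(B,c):=\begin{bmatrix}B&-c\\0&1\end{bmatrix}.
\end{align}
The image of $\E$ under $x\mapsto c'+B'x$ has the matrix
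$T(B',c')\,\Gamma\,T(B',c')^\top$. Let $e$ be the last coordinate vector of
$\R^{n+1}$, and define
\[
    \cA:=\{\Gamma\in\Sym^{n+1}:e^\top\Gamma e=-1\},\qquad
    \cD:=\{D\in\Sym^{n+1}:e^\top De=0\}.
\]
With $\hat a_i:=(a_i^\top,1)^\top$ and $H_i:=\hat a_i\hat a_i^\top$, the objective
and the slacks are
\begin{align*}
    f(\Gamma):=\log|\det\Gamma|,\qquad s_i(\Gamma):=-\ip{H_i}{\Gamma}.
\end{align*}
For the matrix \eqref{eq:Gamma} we have $f(\Gamma)=2\log\Vol(\E)$ and
$s_i(\Gamma)=(1-a_i^\top c)^2-\|B^\top a_i\|^2$. The slacks are linear, but $f$ is
not concave on $\cA$.

For $\cI\subseteq[m]$, let $P_\cI$ be the polyhedron defined by the inequalities
indexed by $\cI$, and put
\[
    \cF_\cI:=\{\Gamma\in\cA:s_i(\Gamma)\ge0,\ \forall i\in\cI\},\qquad
    \cU:=\{\Gamma\in\cA:\|\Gamma-J\|_F\le10^{-3}\}.
\]
The matrix of any ellipsoid in $P_\cI$ lies in $\cF_\cI$. Every $\Gamma\in\cU$ is
the matrix of a unique ellipsoid, whose center has norm less than one. If
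$\|a_i\|\le1$ for all $i$, then $1-a_i^\top c>0$, so this ellipsoid lies in $P_\cI$
whenever $\Gamma\in\cF_\cI$.

The gradient of $f$ is $\Gamma^{-1}$, and its second derivative in the direction
$D$ is $-\ip{D}{\Gamma^{-1}D\Gamma^{-1}}$. For $\Gamma,\Gamma'\in\cU$ we therefore
have
\begin{gather}
    \|\Gamma^{-1}\|\le1.002,\qquad
    \|\Gamma^{-1}-(\Gamma')^{-1}\|_F\le2\|\Gamma-\Gamma'\|_F,\label{eq:lip}\\
    |f(\Gamma')-f(\Gamma)-\ip{\Gamma^{-1}}{\Gamma'-\Gamma}|
    \le\|\Gamma'-\Gamma\|_F^2.\label{eq:smooth}
\end{gather}

\subsection{Optimality conditions and approximate solutions}
We use two published results.

\begin{theorem}[John \cite{John}, Ball \cite{Ball}]\label{thm:john}
Suppose that a convex body in $\R^p$ contains (respectively, is contained in) the
unit ball. The ball is its MaxIE (respectively, MinCE) if and only if there are
finitely many unit vectors $u_i$ on the boundary of the body and weights
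$w_i\ge0$ with $\sum_iw_iu_i=0$ and $\sum_iw_iu_iu_i^\top=I_p$.
\end{theorem}

Such weights satisfy $\sum_iw_i=p$ and $w_i\le1$. By Cauchy--Schwarz, for all
real numbers $\tau_i$ and all $S\in\Sym^p$,
\begin{align}\label{eq:bessel}
    \Big\|\sum_iw_i\tau_iu_i\Big\|^2\le\sum_iw_i\tau_i^2,\qquad
    \sum_iw_i(u_i^\top Su_i)^2\le\sum_iw_i\|Su_i\|^2=\|S\|_F^2.
\end{align}

\begin{theorem}[Anstreicher \cite{Ans}]\label{thm:ans}
Suppose that $P$ contains the unit ball and lies in the concentric ball of radius
$R$. For $\xi\in(0,1)$, an ellipsoid in $P$ of volume at least
$e^{-\xi}\Vol(\MaxIE(P))$ can be computed in $\mathcal O(m^{3.5}\log(mR/\xi))$
operations.
\end{theorem}

\section{Exact computation with one MinCE call}\label{sec:onecall}
\subsection{Determinant maximization and quadratic programming}
A MinCE maximizes the determinant over a convex hull of rank-one matrices. We
first remove the restriction on the rank.

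\begin{lemma}\label{lem:atoms}
Let $F_1,\dots,F_k\in\Sym^d$ be positive definite. The unique maximizer $M$ of the
determinant over $\conv\{F_1,\dots,F_k\}$ can be computed with polynomially many
operations and one call, on $\mathcal O(kd^2)$ points in dimension
$\mathcal O(d^2)$.
\end{lemma}
\begin{proof}
Uniqueness follows from strict concavity of $\log\det$. Let $r$ be a power of two
with $d\le r<2d$. Use Cholesky factors, padded with zero columns, to write
$F_j=R_jR_j^\top$ with $R_j\in\R^{d\times r}$. Let $\Omega$ be the set of all
Kronecker products of $\log_2r$ factors from
\[
    \begin{bmatrix}1&0\\0&1\end{bmatrix},\quad
    \begin{bmatrix}1&0\\0&-1\end{bmatrix},\quad
    \begin{bmatrix}0&1\\1&0\end{bmatrix},\quad
    \begin{bmatrix}0&1\\-1&0\end{bmatrix}.
\]
These $r^2$ orthogonal matrices form an orthogonal basis of $\R^{r\times r}$, so
$\sum_{O\in\Omega}\ip{O}{Y}^2=r\|Y\|_F^2$ for all $Y$. Submit the points
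$\pm R_jO\in\R^{d\times r}$, for $j\in[k]$ and $O\in\Omega$. We claim that their
MinCE is
\begin{align}\label{eq:answer}
    \{W\in\R^{d\times r}:\tr(W^\top M^{-1}W)\le d\},
\end{align}
from which $M$ is read off.

Write $M=\sum_j\lambda_jF_j$ as a convex combination. Optimality gives
$\tr(M^{-1}F_j)\le d$, with equality when $\lambda_j>0$. Put $S=(dM)^{-1/2}$. The
map $W\mapsto SW$ sends \eqref{eq:answer} to the unit ball, and
$\|SR_jO\|_F^2=\tr(M^{-1}F_j)/d$. Hence the images of all the points lie in the
ball, and those with $\lambda_j>0$ lie on the sphere. For every $W$,
\[
    \sum_j\lambda_j\sum_{O\in\Omega}\ip{SR_jO}{W}^2
    =r\sum_j\lambda_j\|R_j^\top SW\|_F^2=\frac rd\|W\|_F^2 .
\]
The point set is symmetric about the origin, so Theorem~\ref{thm:john} proves the
claim.
\end{proof}

\begin{lemma}\label{lem:qp}
Each of the following tasks takes one call of polynomial size and polynomially
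many operations.
\begin{enumerate}
    \item Find a solution of a solvable system of strict linear inequalities.
    \item Maximize a strictly concave quadratic function over a polyhedron
    $\{z:h_i^\top z\le1,\ \forall i\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given vectors $v_j$ and numbers $\ell_j$, put
$\kappa=1+\max_j(\|v_j\|^2+\ell_j)$ and apply Lemma~\ref{lem:atoms} to
\[
    F_j=\begin{bmatrix}I&v_j\\v_j^\top&\kappa-\ell_j\end{bmatrix}.
\]
By the Schur complement formula, this yields the minimizer $(v,\ell)$ of
$\|v\|^2+\ell$ over $\conv\{(v_j,\ell_j)\}$.

For the first task, introduce a positive homogenizing variable to bring the
system to the form $v_j^\top z>0$ for all $j$, and take $\ell_j=0$. Solvability
implies $v\ne0$, and optimality implies $v_j^\top v\ge\|v\|^2>0$.

For the second task, a linear change of variables reduces the problem to
projecting a point $z_0$ onto the polyhedron. By duality the projection is
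$z_0-\sum_iy_ih_i$, where $y$ minimizes $\|z_0-\sum_iy_ih_i\|^2+2\sum_iy_i$ over
$y\ge0$. Comparison with $y=0$ shows that we may restrict $y$ to the simplex
$\{y\ge0:\sum_iy_i\le\|z_0\|^2\}$. The restricted problem has the form solved
above.
\end{proof}

\subsection{Systems of quadratic equations}
Consider a square system of quadratic equations whose Jacobian at the origin is
invertible. Multiplication by the inverse Jacobian brings it to the form
\begin{align}\label{eq:fixed}
    z=b+\cR(zz^\top),
\end{align}
where $b\in\R^N$ and $\cR:\Sym^N\to\R^N$ is linear. This equation is linear in the
rank-one matrix $(z^\top,1)^\top(z^\top,1)$. The next inequality lets a determinant
select such rank-one matrices.

\begin{lemma}\label{lem:boost}
For $X\in\Sym^{N+1}$, put $\psi(X):=N+3-\tr\big((J_NX)^2\big)$. If $X\succ0$ and
$\psi(X)>0$, then $\psi(X)\det X\le2$. Moreover, $\psi(X)\det X=2$ whenever
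$X=J_N+pp^\top$ and $p^\top J_Np=-2$.
\end{lemma}
\begin{proof}
The matrix $J_NX$ is similar to $X^{1/2}J_NX^{1/2}$, so its eigenvalues
$\mu_1,\dots,\mu_{N+1}$ are real. Since $\log\tau\le\tau-1$ for $\tau>0$,
\[
    \log\det X=\frac12\sum_j\log\mu_j^2\le\frac12\sum_j(\mu_j^2-1)
    =1-\frac{\psi(X)}2\le-\log\frac{\psi(X)}2 .
\]
If $X=J_N+pp^\top$ and $p^\top J_Np=-2$, then $J_NX=I+J_Npp^\top$ has the
eigenvalue $-1$ once and the eigenvalue $1$ with multiplicity $N$. Hence
$\det X=1$ and $\psi(X)=2$.
\end{proof}

The quadratic function $\psi$ is concave in the diagonal blocks of $X$ and convex
in the off-diagonal block. Equation \eqref{eq:fixed} expresses the off-diagonal
block as an affine function of the diagonal blocks with a small linear part. On
the resulting affine space, $\psi$ is concave and is therefore a Schur complement
of an affine matrix function.

\begin{theorem}\label{thm:root}
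Let $b$, $\cR$, and $\beta>0$ be given, and suppose that
\begin{align}\label{eq:small}
    \|\cR(zz^\top)\|\le\beta\|z\|^2\quad\forall z\in\R^N,
    \qquad \beta\|b\|\le\frac1{100N^2}.
\end{align}
Then \eqref{eq:fixed} has a unique solution $z_*$ with $\|z_*\|\le2\|b\|$. It can
be computed exactly with $N^{\mathcal O(1)}$ operations and one call, on
$\mathcal O(N^6)$ points in dimension $\mathcal O(N^4)$.
\end{theorem}
\begin{proof}
Replace $(z,b,\cR)$ by $(4N\beta z,\,4N\beta b,\,\cR/(4N\beta))$. By the spectral
decomposition of $U$, we may then assume
\[
    \|b\|\le\frac1{25N},\qquad
    \|\cR(U)\|\le\tfrac14\|U\|_F\quad\forall U\in\Sym^N .
\]
The map $z\mapsto b+\cR(zz^\top)$ sends the ball of radius $2\|b\|$ into itself and
has Lipschitz constant at most $\|b\|<1$ there. This gives existence and
uniqueness of $z_*$.

\emph{An affine matrix function.} For $(t,U)\in\R\times\Sym^N$, define
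\[
    \zeta(t,U):=(2+t)b+\cR(U),\qquad
    X(t,U):=\begin{bmatrix}I_N+U&\zeta(t,U)\\\zeta(t,U)^\top&1+t\end{bmatrix}.
\]
Since $\tr((J_NX)^2)=\|I_N+U\|_F^2+(1+t)^2-2\|\zeta\|^2$, we have
\begin{align}\label{eq:psi}
    \psi(X(t,U))=2-2(t+\tr U)-(t^2+\|U\|_F^2)+2\|\zeta(t,U)\|^2 .
\end{align}
By Cauchy--Schwarz,
\begin{align}\label{eq:offdiag}
    \|tb+\cR(U)\|^2\le\big(\|b\|^2+\tfrac1{16}\big)(t^2+\|U\|_F^2)
    \le\tfrac18(t^2+\|U\|_F^2).
\end{align}
Let the vector $v$ list $t$ and the entries of $U$ on and above the diagonal. By
\eqref{eq:offdiag}, the function \eqref{eq:psi} equals $\ell(v)-v^\top Gv$ for an
affine function $\ell$ and a matrix $G\succ0$. Define
\[
    F(v):=\Diag\left(X(t,U),\ \begin{bmatrix}G^{-1}&v\\v^\top&\ell(v)\end{bmatrix}\right).
\]
This map is affine and injective, and its values have order $\mathcal O(N^2)$. We
have $F(v)\succ0$ exactly when $X\succ0$ and $\psi(X)>0$, and
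\begin{align}\label{eq:detF}
    \det F(v)=\frac{\psi(X)\det X}{\det G}.
\end{align}

\emph{A polytope on which $F$ is positive definite.} Let $C$ be the cross-polytope
$|t|+\sum_{j,k}|U_{jk}|\le1/4$, which has $\mathcal O(N^2)$ vertices. On $C$ we have
$t^2+\|U\|_F^2\le1/16$ and $|t+\tr U|\le1/4$. Thus \eqref{eq:psi} gives
$\psi(X)\ge2-\frac12-\frac1{16}>0$. By \eqref{eq:offdiag},
$\|\zeta\|\le\frac2{25}+\frac1{10}$, so $\|X-I\|\le\frac14+\|\zeta\|<1$. Hence
$F\succ0$ on $C$. Lemma~\ref{lem:atoms}, applied to the values of $F$ at the
vertices of $C$, returns the unique maximizer of $\det F$ over $C$ with one call of
the stated size.

\emph{The maximizer.} Put
\[
    \omega=\frac2{1-\|z_*\|^2}\le3,\qquad
    t_*=\omega-2=\omega\|z_*\|^2,\qquad U_*=\omega z_*z_*^\top .
\]
This point lies in $C$, because
\[
    |t_*|+\sum_{j,k}|(U_*)_{jk}|\le\omega(1+N)\|z_*\|^2\le24N\|b\|^2<\tfrac14.
\]
Equation \eqref{eq:fixed} gives $\zeta(t_*,U_*)=\omega z_*$. Therefore
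$X(t_*,U_*)=J_N+pp^\top$ with $p=\sqrt\omega\,(z_*^\top,1)^\top$, and
$p^\top J_Np=\omega(\|z_*\|^2-1)=-2$. By Lemma~\ref{lem:boost} and \eqref{eq:detF},
the point $(t_*,U_*)$ is the maximizer. We recover $z_*=\zeta(t_*,U_*)/(2+t_*)$.
\end{proof}

Condition \eqref{eq:small} holds once the origin has been moved close enough to any
given nonsingular real zero: $\beta$ can be kept fixed while $b$ tends to zero.
The distance from the origin to that zero is then $(1+o(1))\|b\|$, so it is the
solution $z_*$ of the theorem.

\begin{corollary}\label{cor:fields}
For every real algebraic number $\alpha$ there is a finite set of rational points
whose MinCE is $\{y:y^\top Qy\le1\}$, where the entries of $Q$ generate the field
$\mathbb Q(\alpha)$.
\end{corollary}
\begin{proof}
Let $\sum_{j=0}^N\gamma_jx^j$ be the minimal polynomial of $\alpha$. The system
\[
    x_{j+1}=x_1x_j\quad(1\le j<N),\qquad \gamma_0+\sum_{j=1}^N\gamma_jx_j=0
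\]
has the zero $(\alpha,\dots,\alpha^N)$, which is nonsingular because $\alpha$ is a
simple root. Move the origin to a nearby rational point and choose $\beta$
rational. The map $F$ and the polytope $C$ in the preceding proof are then
rational. A rational positive definite matrix of order $d$ equals $RR^\top$ for a
rational matrix $R$ with $4d$ columns, by symmetric Gaussian elimination and the
four-square theorem. The proof of Lemma~\ref{lem:atoms} applies to these factors
with any power of two $r\ge4d$, so the points can be chosen rational. By
\eqref{eq:answer}, the entries of $Q$ generate the same field as $(t_*,U_*)$. This
is the field generated by $z_*$, namely $\mathbb Q(\alpha)$.
\end{proof}

\section{Local analysis around the MaxIE}\label{sec:local}
Write $\MaxIE(P)=\{c_*+B_*u:\|u\|\le1\}$ with $B_*\succ0$, and let $\Gamma_*$ be its
matrix. Define
\[
    T_*:=T(B_*,c_*),\qquad \delta(\Gamma):=f(\Gamma_*)-f(\Gamma),\qquad
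    \cI_*:=\{i\in[m]:s_i(\Gamma_*)=0\}.
\]

\subsection{Normalization}
The radius ratio is removed by one call.

\begin{lemma}\label{lem:normalize}
With one call and $m^{\mathcal O(1)}$ operations, we can find an affine change of
coordinates after which $P$ has the form \eqref{eq:P}, contains the unit ball, and
satisfies $\delta(J)\le K^{-20}$.
\end{lemma}
\begin{proof}
Let $A$ have rows $a_i^\top$, let $\sigma(x)=\mathbf1-Ax$, and put
$\bar\sigma_i=\max_{x\in P}\sigma_i(x)\ge1$. Consider the strict inequalities
\begin{align}\label{eq:center}
    y^i>e_i,\qquad \mathbf1^\top y^i<2m\,\sigma_i(x),\qquad i\in[m],
\end{align}
in the unknowns $x\in\R^n$ and $y^1,\dots,y^m\in\ker A^\top$, where $e_i$ is the
$i$th coordinate vector of $\R^m$. Linear programming duality gives
$\bar y^i\in\ker A^\top$ with $\bar y^i\ge e_i$ and
$\mathbf1^\top\bar y^i=\bar\sigma_i$. The average $x$ of maximizers of
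$\sigma_1,\dots,\sigma_m$ over $P$ has $\sigma_i(x)\ge\bar\sigma_i/m$. Hence this $x$
and $y^i=\bar y^i+\tau\sum_j\bar y^j$ solve \eqref{eq:center} for small $\tau>0$.
After choosing a basis of $\ker A^\top$, we find a solution by
Lemma~\ref{lem:qp}(1).

For this solution, $\sigma(x)>0$, and every $x'\in P$ satisfies
\[
    0\le\sigma_i(x')\le(y^i)^\top\sigma(x')=\mathbf1^\top y^i<2m\,\sigma_i(x).
\]
Thus $|a_i^\top(x'-x)|\le2m\,\sigma_i(x)$. The ellipsoid
$\{x':\sum_i(a_i^\top(x'-x))^2/\sigma_i(x)^2\le1\}$ lies in $P$, and its dilation by
$2m^{3/2}$ about $x$ contains $P$. Map this ellipsoid to the unit ball and apply
Theorem~\ref{thm:ans} with $R=2m^{3/2}$ and $\xi=K^{-20}/2$. Finally, map the
resulting ellipsoid to the unit ball.
\end{proof}

From now on we use these coordinates, so that $\|a_i\|\le1$ and $\|H_i\|_F\le2$. We
also fix an index set $\cI$ with $\cI_*\subseteq\cI\subseteq[m]$. For $i\in\cI_*$,
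put
\[
    \sigma_i^*:=1-a_i^\top c_*,\qquad u_i:=B_*a_i/\sigma_i^*,\qquad
    \hat u_i:=(u_i^\top,1)^\top=T_*^\top\hat a_i/\sigma_i^* .
\]
The map $x\mapsto B_*^{-1}(x-c_*)$ sends $\MaxIE(P)$ to the unit ball, and the
contact points become the vectors $u_i$. Let $w_i$, $i\in\cI_*$, be weights supplied
by Theorem~\ref{thm:john}.

\subsection{Quadratic growth, multipliers, and curvature}
\begin{lemma}\label{lem:growth}
We have $\|T_*-I\|\le10^{-2}$. Every $\Gamma\in\cF_\cI\cap\cU$ satisfies
$\delta(\Gamma)\ge0$. If also $\delta(\Gamma)\le10^{-2}$, then there are matrices
$\Gamma^{(t)}\in\cF_\cI$, $t\in[0,1]$, with $\Gamma^{(1)}=\Gamma_*$ and
\[
    \delta(\Gamma^{(t)})\le(1-t)\delta(\Gamma),\qquad
    \|\Gamma^{(t)}-\Gamma\|_F\le8t\sqrt{\delta(\Gamma)}.
\]
In particular, $\|\Gamma-\Gamma_*\|_F\le8\sqrt{\delta(\Gamma)}$ for such $\Gamma$, and
$\|J-\Gamma_*\|_F\le8K^{-10}$.
\end{lemma}
\begin{proof}
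Write $\delta=\delta(\Gamma)$. Let $\{c+Bu:\|u\|\le1\}$, with $B\succ0$, be the image
of the ellipsoid of $\Gamma$ under $x\mapsto B_*^{-1}(x-c_*)$. It lies in the
half-space $u_i^\top x\le1$ for each $i\in\cI_*$, so
\[
    \rho_i:=1-u_i^\top c-u_i^\top Bu_i\ge0,\qquad \sum_iw_i\rho_i=n-\tr B .
\]
If $\mu_1,\dots,\mu_n$ are the eigenvalues of $B$, then
\[
    \frac\delta2=-\log\det B=\sum_j(\mu_j-1-\log\mu_j)+\sum_iw_i\rho_i\ge0 .
\]
Suppose that $\delta\le10^{-2}$. Then every $\mu_j\le2$. Since
$\mu-1-\log\mu\ge(\mu-1)^2/4$ on $(0,2]$, we obtain $\|B-I\|_F^2\le2\delta$. Moreover,
\[
    c=\sum_iw_i(u_i^\top c)u_i
    =\sum_iw_i\big(u_i^\top(I-B)u_i\big)u_i-\sum_iw_i\rho_iu_i ,
\]
so \eqref{eq:bessel} gives $\|c\|\le\sqrt{2\delta}+\delta/2\le2\sqrt\delta$. Hence
$T_0:=T(B,c)$ satisfies $\|T_0-I\|_F\le3\sqrt\delta$. When $\Gamma=J$ we have
$T_0=T_*^{-1}$ and $\delta\le K^{-20}$, which proves the bound on $T_*$.

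In general, put $T_t=(1-t)T_0+tI$ and $\Gamma^{(t)}=T_*T_tJT_t^\top T_*^\top$. Each
point of the corresponding ellipsoid is a convex combination of a point of the
ellipsoid of $\Gamma$ and a point of $\MaxIE(P)$. Thus $\Gamma^{(t)}\in\cF_\cI$.
Concavity of $\log\det$ along $(1-t)B+tI$ gives the bound on
$\delta(\Gamma^{(t)})$. Finally,
\[
    \|\Gamma^{(t)}-\Gamma\|_F\le\|T_*\|^2(\|T_t\|+\|T_0\|)\|T_t-T_0\|_F
    \le1.01^2\cdot2.6\cdot3t\sqrt\delta\le8t\sqrt\delta . \qedhere
\]
\end{proof}

The next lemma contains the two facts that make a data-independent bound
possible. The Lagrange multipliers are bounded in terms of $n$, and $f$ is
uniformly concave along directions that preserve the slacks. For $\Gamma\in\cU$
and $D,D'\in\cD$, define the symmetric bilinear form
\[
    \cB_\Gamma(D,D'):=\ip{D}{\Gamma^{-1}D'\Gamma^{-1}}
    +3\sum_{i\in\cI}\ip{H_i}{D}\ip{H_i}{D'} .
\]

\begin{lemma}\label{lem:curvature}
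The following claims hold.
\begin{enumerate}
    \item There are $y_i\ge0$, $i\in\cI_*$, such that $\sum_iy_i\le2n$ and
    $\ip{\Gamma_*^{-1}}{D}=\sum_iy_i\ip{H_i}{D}$ for all $D\in\cD$. In particular,
    \begin{align}\label{eq:vi}
        \ip{\Gamma_*^{-1}}{\Gamma-\Gamma_*}\le0,\qquad\forall\Gamma\in\cF_\cI .
    \end{align}
    \item For all $\Gamma\in\cU$ and $D\in\cD$, we have
    $\cB_\Gamma(D,D)\ge\|D\|_F^2/10$.
\end{enumerate}
\end{lemma}
\begin{proof}
Lemma~\ref{lem:growth} gives $\sigma_i^*\ge0.99$. Note also that $T_*^\top e=e$.
\begin{enumerate}
    \item John's conditions say that
    $\sum_iw_i\hat u_i\hat u_i^\top=J+(n+1)ee^\top$. Multiply by $T_*^{-\top}$ on the
    left and by $T_*^{-1}$ on the right. With $y_i=w_i/(\sigma_i^*)^2$, this gives
    $\sum_iy_iH_i=\Gamma_*^{-1}+(n+1)ee^\top$ and $\sum_iy_i\le2n$. The left side of
    \eqref{eq:vi} equals $-\sum_iy_is_i(\Gamma)$.

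    \item Write
    \[
        \tilde D:=T_*^{-1}DT_*^{-\top}=\begin{bmatrix}S&d\\d^\top&0\end{bmatrix},
        \qquad \rho^2:=\sum_iw_i(\hat u_i^\top\tilde D\hat u_i)^2 .
    \]
    We have $2u_i^\top d=\hat u_i^\top\tilde D\hat u_i-u_i^\top Su_i$. The triangle
    inequality and \eqref{eq:bessel} give $2\|d\|\le\rho+\|S\|_F$, and hence
    $2\|d\|^2\le\frac34\|S\|_F^2+\frac32\rho^2$. It follows that
    \[
        \ip{\tilde D}{J\tilde DJ}+2\rho^2=\|S\|_F^2-2\|d\|^2+2\rho^2
        \ge\tfrac17\big(\|S\|_F^2+2\|d\|^2\big)=\tfrac17\|\tilde D\|_F^2 .
    \]
    Now $\ip{\tilde D}{J\tilde DJ}=\ip{D}{\Gamma_*^{-1}D\Gamma_*^{-1}}$ and
    $\|D\|_F\le1.01^2\|\tilde D\|_F$. Also $w_i\le1$ and
    $\hat u_i^\top\tilde D\hat u_i=\ip{H_i}{D}/(\sigma_i^*)^2$, so
    $2\rho^2\le3\sum_{i\in\cI}\ip{H_i}{D}^2$. Therefore
    $\cB_{\Gamma_*}(D,D)\ge\|D\|_F^2/8$. By \eqref{eq:lip}, replacing $\Gamma_*$ by
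    $\Gamma\in\cU$ changes this quantity by at most $10^{-2}\|D\|_F^2$. \qedhere
\end{enumerate}
\end{proof}

\subsection{A gradient step and a Newton step}
For $\Gamma\in\cU$, define
\begin{align*}
    \cG(\Gamma)&:=\argmax_{\Gamma'\in\cF_\cI}\
    \ip{\Gamma^{-1}}{\Gamma'-\Gamma}-\|\Gamma'-\Gamma\|_F^2,\\
    \cN(\Gamma)&:=\argmax_{\Gamma'\in\cF_\cI}\
    \ip{\Gamma^{-1}}{\Gamma'-\Gamma}
    -\tfrac12\cB_\Gamma(\Gamma'-\Gamma,\Gamma'-\Gamma).
\end{align*}
Both objectives are strictly concave on $\cA$. In the variable
$D=\Gamma'+ee^\top\in\cD$, the constraints read $\ip{H_i}{D}\le1$. By
Lemma~\ref{lem:qp}(2), each step therefore takes one call.

\begin{lemma}\label{lem:gradient}
The following claims hold.
\begin{enumerate}
    \item If $\Gamma\in\cA$ and $\|\Gamma-\Gamma_*\|_F\le10^{-4}$, then $\Gamma$ and
    $\cG(\Gamma)$ lie in $\cU$, and
    $\delta(\cG(\Gamma))\le2\|\Gamma-\Gamma_*\|_F^2$.
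    \item If $\Gamma\in\cF_\cI\cap\cU$ and $\delta(\Gamma)\le K^{-20}$, then
    $\cG(\Gamma)\in\cU$ and $\delta(\cG(\Gamma))\le(1-\frac1{512})\delta(\Gamma)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:growth}, the hypothesis of (2) implies that of (1). The matrix
$\cG(\Gamma)$ is the projection of $\Gamma+\frac12\Gamma^{-1}$ onto $\cF_\cI$, and
$\cG(\Gamma_*)=\Gamma_*$ by \eqref{eq:vi}. Projections are nonexpansive, so
\eqref{eq:lip} gives $\|\cG(\Gamma)-\Gamma_*\|_F\le2\|\Gamma-\Gamma_*\|_F$. Thus
$\Gamma,\cG(\Gamma)\in\cU$. The definition of $\cG$ and two applications of
\eqref{eq:smooth} now yield
\[
    \delta(\cG(\Gamma))\le\delta(\Gamma')+2\|\Gamma'-\Gamma\|_F^2,
    \qquad\forall\Gamma'\in\cF_\cI\cap\cU .
\]
For (1), take $\Gamma'=\Gamma_*$. For (2), take $\Gamma'=\Gamma^{(t)}$ from
Lemma~\ref{lem:growth}, which lies within $24K^{-10}$ of $J$. The right side is then
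at most $(1-t+128t^2)\delta(\Gamma)$, and we set $t=1/256$.
\end{proof}

\begin{lemma}\label{lem:newton}
For every $\Gamma\in\cU$,
\[
    \|\cN(\Gamma)-\Gamma_*\|_F\le20\|\Gamma-\Gamma_*\|_F^2
    +60\sum_{i\in\cI}|s_i(\Gamma)-s_i(\Gamma_*)| .
\]
\end{lemma}
\begin{proof}
Put $\Delta=\Gamma_*-\Gamma$ and $D=\Gamma_*-\cN(\Gamma)$. Optimality of $\cN(\Gamma)$
gives $\ip{\Gamma^{-1}}{D}\le\cB_\Gamma(\Delta-D,D)$, and \eqref{eq:vi} gives
$\ip{\Gamma_*^{-1}}{D}\ge0$. Hence
\[
    \cB_\Gamma(D,D)\le
    \ip{\Gamma_*^{-1}-\Gamma^{-1}+\Gamma^{-1}\Delta\Gamma^{-1}}{D}
    +3\sum_{i\in\cI}\ip{H_i}{\Delta}\ip{H_i}{D}.
\]
The first matrix on the right equals
$\Gamma^{-1}\Delta\Gamma_*^{-1}\Delta\Gamma^{-1}$, whose Frobenius norm is at most
$2\|\Delta\|_F^2$. The claim follows from $\|H_i\|_F\le2$ and
Lemma~\ref{lem:curvature}(2).
\end{proof}

\section{The exact reduction}\label{sec:reduction}
We keep the index set $\cI\supseteq\cI_*$ and define
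\begin{align}\label{eq:eps}
    \epsilon:=\max_{i\in\cI}s_i(\Gamma_*).
\end{align}
This number is unknown to the algorithm. It may be zero, or positive and
arbitrarily small. To discard an inequality safely, we must locate $\Gamma_*$ to
within a small fraction of $\epsilon$. We do so in three stages. Solving a system of
equations exactly gives an error of order $\sqrt\epsilon$. One Newton step reduces
the error to order $\epsilon$. Gradient steps then remove the remaining factor,
which depends only on $m$.

\subsection{Trial points}
Let $h_i$ be the orthogonal projection of $H_i$ onto $\cD$. Apply the Gram--Schmidt
process with pivoting \cite{BG} to $\{h_i\}_{i\in\cI}$. At step $j$, choose $i_j$ so
that $h_{i_j}$ is farthest from the span of $q_1,\dots,q_{j-1}$. Call this distance
$p_j$, and let $q_j$ be the normalized residual. After $r\le m$ steps all residuals
vanish, and $p_1\ge\dots\ge p_r>p_{r+1}:=0$. For $0\le k\le r$, put
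\[
    \cL_k:=\{D\in\cD:\ip{q_j}{D}=0,\ \forall j\le k\},\qquad
    \cA_k:=\{\Gamma\in\cA:s_{i_j}(\Gamma)=0,\ \forall j\le k\}.
\]
The set $\cA_k$ is a translate of $\cL_k$. The pivoting rule gives, for all
$i\in\cI$,
\begin{align}\label{eq:pivot}
    |\ip{H_i}{q_j}|\le p_j\quad(j\le r),\qquad
    |\ip{H_i}{D}|\le p_{k+1}\|D\|_F\quad(D\in\cL_k).
\end{align}

We write the stationarity of $f$ on $\cA_k$ as a square quadratic system. Let $\pi$
be the orthogonal projection of $\Sym^{n+1}$ onto $\cL_k$, let
$\pi^\perp=\mathrm{id}-\pi$, and let $\Gamma^0$ be the point of $\cA_k$ nearest to
$J$. For $Z\in\Sym^{n+1}$, define
\[
    \Gamma(Z):=\Gamma^0+\pi Z,\qquad V(Z):=\pi^\perp(J+Z),\qquad
    \Phi_k(Z):=\sym\big(J\,\Gamma(Z)V(Z)\big)-J .
\]
Suppose that $\Phi_k(Z)=0$ and $\Gamma=\Gamma(Z)\in\cU$. The linear map
$W\mapsto\sym(J\Gamma W)$ on $\Sym^{n+1}$ is within $10^{-3}$ of the identity, so it
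is injective. It sends both $V(Z)$ and $\Gamma^{-1}$ to $J$. Hence
\begin{align}\label{eq:stationary}
    \Gamma^{-1}=V(Z)\perp\cL_k .
\end{align}

Call $k$ \emph{admissible} if
\begin{align}\label{eq:admissible}
    \|\Phi_k(0)\|_F\le K^{-4}\qquad\text{and}\qquad
    \|\Phi_k'(0)Z\|_F\ge\|Z\|_F/20,\quad\forall Z\in\Sym^{n+1}.
\end{align}
The second condition is the semidefiniteness of an explicit matrix and is tested by
Gaussian elimination. The quadratic part of $\Phi_k$ is
$\sym(J(\pi Z)(\pi^\perp Z))$, whose Frobenius norm is at most $\|Z\|_F^2$. For
admissible $k$, the equation $\Phi_k(Z)=0$ therefore has the form \eqref{eq:fixed} in
orthonormal coordinates, with
\[
    \beta=20,\qquad\|b\|\le20K^{-4},\qquad N=\tfrac12(n+1)(n+2)\le2^m=K/64 .
\]
Condition \eqref{eq:small} holds. One call thus returns an exact zero $Z_k$ with
$\|Z_k\|_F\le40K^{-4}$. We call $\Gamma_k:=\Gamma(Z_k)$ the $k$th \emph{trial point}.

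\begin{proposition}\label{prop:trial}
Suppose that $\epsilon\le K^{-10}$, and let $k$ be the number of indices $j\le r$
with $p_j>\sqrt\epsilon$. Then $k$ is admissible, $\Gamma_k\in\cU$, and
\[
    \|\Gamma_k-\Gamma_*\|_F\le K\sqrt\epsilon,\qquad
    |s_i(\Gamma_k)-s_i(\Gamma_*)|\le K\epsilon,\quad\forall i\in\cI .
\]
\end{proposition}
\begin{proof}
\emph{The distance from $\Gamma_*$ to $\cA_k$.} Let
$\bar\Gamma=\Gamma_*+\sum_{j\le k}\tau_jq_j$ be the projection of $\Gamma_*$ onto
$\cA_k$. For $j\le k$, the equation $s_{i_j}(\bar\Gamma)=0$ reads
\[
    p_j\tau_j+\sum_{l<j}\ip{H_{i_j}}{q_l}\tau_l=s_{i_j}(\Gamma_*)\in[0,\epsilon].
\]
By \eqref{eq:pivot}, $p_j|\tau_j|\le\epsilon+\sum_{l<j}p_l|\tau_l|$. Induction gives
$\sum_{j\le k}p_j|\tau_j|\le2^m\epsilon$. Since $p_j>\sqrt\epsilon$ for $j\le k$, we
obtain
\begin{align}\label{eq:bar}
    \|\bar\Gamma-\Gamma_*\|_F\le2^m\sqrt\epsilon,\qquad
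    |\ip{H_i}{\bar\Gamma-\Gamma_*}|\le2^m\epsilon,\quad\forall i\in\cI .
\end{align}
This includes the case $\epsilon=0$, in which every $\tau_j$ vanishes. In particular,
$\bar\Gamma\in\cU$.

\emph{The objective along $\cL_k$.} We have $p_{k+1}\le\sqrt\epsilon$ and
$3m\epsilon\le\frac1{10}-\frac1{11}$. Lemma~\ref{lem:curvature} and \eqref{eq:pivot}
give, for all $D\in\cL_k$ and $\Gamma\in\cU$,
\begin{align}\label{eq:along}
    |\ip{\Gamma_*^{-1}}{D}|\le2n\sqrt\epsilon\,\|D\|_F,\qquad
    \ip{D}{\Gamma^{-1}D\Gamma^{-1}}\ge\|D\|_F^2/11 .
\end{align}

\emph{Admissibility.} Put $\eta=K^{-4}/3$. By Lemma~\ref{lem:growth},
\eqref{eq:lip}, \eqref{eq:bar}, and \eqref{eq:along},
\begin{align*}
    \|\Gamma^0-J\|_F&\le\|\bar\Gamma-J\|_F\le2^mK^{-5}+8K^{-10}\le\eta,\\
    \|\pi J\|_F&\le\|\pi\Gamma_*^{-1}\|_F+\|J^{-1}-\Gamma_*^{-1}\|_F
    \le2nK^{-5}+16K^{-10}\le\eta .
\end{align*}
With $Y=(\Gamma^0-J)+\pi Z$ and $W=-\pi J+\pi^\perp Z$, we have
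\[
    \Phi_k(Z)=W+JYJ+\sym(JYW).
\]
Hence $\|\Phi_k(0)\|_F\le2\eta+\eta^2\le K^{-4}$. Also, $\Phi_k'(0)$ differs by at
most $2\eta$ in operator norm from the map $\Lambda Z:=\pi^\perp Z+J(\pi Z)J$. By
\eqref{eq:along} at $\Gamma=J$, we have
$\ip{\pi Z}{\Lambda Z}\ge\|\pi Z\|_F^2/11$, so $\|\pi Z\|_F\le11\|\Lambda Z\|_F$. It
follows that $\|\pi^\perp Z\|_F\le12\|\Lambda Z\|_F$ and
$\|Z\|_F\le17\|\Lambda Z\|_F$. Since $\frac1{17}-2\eta\ge\frac1{20}$, condition
\eqref{eq:admissible} holds. Moreover, $\|\Gamma_k-J\|_F\le41K^{-4}$, so
$\Gamma_k\in\cU$.

\emph{The error.} Let $D=\Gamma_k-\bar\Gamma\in\cL_k$. Integrate the second
inequality of \eqref{eq:along} along the segment from $\bar\Gamma$ to $\Gamma_k$, and
use \eqref{eq:stationary}. This gives
\[
    \frac{\|D\|_F^2}{11}\le\ip{\bar\Gamma^{-1}-\Gamma_k^{-1}}{D}
    =\ip{\Gamma_*^{-1}}{D}+\ip{\bar\Gamma^{-1}-\Gamma_*^{-1}}{D}
    \le(2n+2^{m+1})\sqrt\epsilon\,\|D\|_F .
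\]
Thus $\|D\|_F\le44\cdot2^m\sqrt\epsilon$, and \eqref{eq:pivot} gives
$|\ip{H_i}{D}|\le44\cdot2^m\epsilon$ for $i\in\cI$. Adding \eqref{eq:bar} proves both
bounds.
\end{proof}

\subsection{The algorithm and its complexity}
The right value of $k$ depends on the unknown $\epsilon$. Algorithm~\ref{alg:main}
tries every value and keeps the largest ellipsoid that results. The maps $\cG$ and
$\cN$ always refer to the current set $\cI$.

\begin{algorithm}[ht]
\caption{Exact MaxIE from a MinCE oracle}\label{alg:main}
\begin{algorithmic}[1]
\State change coordinates as in Lemma~\ref{lem:normalize}, and set $\cI\gets[m]$;
\Loop
\State apply pivoted Gram--Schmidt to $\{h_i\}_{i\in\cI}$, and set $\mathcal C\gets\{J\}$;
\For{each admissible $k\in\{0,\dots,r\}$}
\State compute $\Gamma_k$, $\cN(\Gamma_k)$, $\cG(\cN(\Gamma_k))$ in turn, stopping if one is outside $\cU$;
\State if all three lie in $\cU$, add $\cG(\cN(\Gamma_k))$ to $\mathcal C$;
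\EndFor
\State choose $\Gamma\in\mathcal C$ with the largest $|\det\Gamma|$;\label{line:choose}
\State repeat $4096(m+6)$ times: $\Gamma\gets\cG(\Gamma)$;\label{line:refine}
\If{$s_i(\Gamma)=0$ for all $i\in\cI$}
\State \Return the ellipsoid of $\Gamma$, in the original coordinates;
\EndIf
\State delete from $\cI$ one index $i$ with the largest $s_i(\Gamma)$;
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
In the model of Definition~\ref{def:model}, Algorithm~\ref{alg:main} returns
$\MaxIE(P)$ exactly for every polytope \eqref{eq:P} with real data. It uses
$m^{\mathcal O(1)}$ operations and $\mathcal O(m^2)$ calls, each on
$\mathcal O(m^6+n^{12})$ points in dimension $\mathcal O(m^4+n^8)$.
\end{theorem}
\begin{proof}
Consider a round that starts with $\cI\supseteq\cI_*$, and define $\epsilon$ by
\eqref{eq:eps}. Every member of $\mathcal C$ lies in $\cF_\cI\cap\cU$. We claim that
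the matrix chosen in line~\ref{line:choose} satisfies
\begin{align}\label{eq:chosen}
    \delta(\Gamma)\le\min\{K^{-20},\,K^6\epsilon^2\}.
\end{align}
The first bound holds because $J\in\mathcal C$, and it implies the second when
$\epsilon>K^{-10}$. If $\epsilon\le K^{-10}$, take $k$ from
Proposition~\ref{prop:trial}. Lemma~\ref{lem:newton} gives
\[
    \|\cN(\Gamma_k)-\Gamma_*\|_F\le20K^2\epsilon+60mK\epsilon
    \le21K^2\epsilon\le10^{-4}.
\]
By Lemma~\ref{lem:gradient}(1), the matrix $\cG(\cN(\Gamma_k))$ is added to
$\mathcal C$, and its gap is at most $882K^4\epsilon^2\le K^6\epsilon^2$. This proves
\eqref{eq:chosen}.

By Lemma~\ref{lem:gradient}(2), the iterates of line~\ref{line:refine} stay in
$\cF_\cI\cap\cU$, and the gap is multiplied by at most $\exp(-8(m+6))\le K^{-8}$.
Afterwards $\delta(\Gamma)\le K^{-2}\epsilon^2$. Lemma~\ref{lem:growth} and
$\|H_i\|_F\le2$ then give
\[
    \|\Gamma-\Gamma_*\|_F\le\frac{8\epsilon}K,\qquad
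    |s_i(\Gamma)-s_i(\Gamma_*)|\le\frac\epsilon{16},\quad\forall i\in\cI .
\]
If $\epsilon=0$, then $\Gamma=\Gamma_*$, all slacks in $\cI$ vanish, and the algorithm
returns the MaxIE. If $\epsilon>0$, the largest slack at $\Gamma$ is at least
$15\epsilon/16$, so the algorithm does not stop. The deleted index has
$s_i(\Gamma_*)\ge14\epsilon/16>0$, and the next round again starts with
$\cI\supseteq\cI_*$. The algorithm therefore returns $\MaxIE(P)$ within $m$ rounds.

Each round makes at most $3(m+1)+4096(m+6)$ calls. The system \eqref{eq:center} has
$\mathcal O(m^2)$ unknowns and inequalities, so its call has $\mathcal O(m^6)$ points
in dimension $\mathcal O(m^4)$. A gradient or Newton step uses $\mathcal O(mn^4)$
points in dimension $\mathcal O(n^4)$. A trial point uses $\mathcal O(n^{12})$ points
in dimension $\mathcal O(n^8)$. The remaining work consists of one application of
Theorem~\ref{thm:ans} and linear algebra on matrices of polynomial size.
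\end{proof}

\begin{corollary}\label{cor:equiv}
In the real-number model with square roots, each of the exact MaxIE and MinCE
problems can be solved with polynomially many operations and polynomial-size calls
to an exact oracle for the other. Neither can be solved with finitely many
operations and no oracle.
\end{corollary}
\begin{proof}
One direction is Theorem~\ref{thm:main}, and the other is classical \cite{KT,Kha}.
Given points $v_j$ that affinely span $\R^n$, compute the MaxIE of the symmetric
polytope $\{y\in\R^{n+1}:|(v_j^\top,1)y|\le1,\ \forall j\}$. The section of its polar
at height one is the MinCE of the points. For the last claim, apply
Corollary~\ref{cor:fields} with $\alpha=2^{1/3}$, which cannot be obtained from the
rationals by arithmetic and square roots.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
The polarity process reaches the MaxIE through MinCE computations in the limit. We
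have shown that, with an exact oracle, a polynomial number of MinCE computations of
polynomial size reach it exactly, for every polytope and regardless of its
conditioning. The proof rests on two facts. A single MinCE solves any quadratic
system near a nonsingular zero, and John's conditions bound the multipliers and the
curvature of the MaxIE problem independently of the data.

Our reduction is adaptive and raises the dimension polynomially. We do not know
whether a single call can replace the whole sequence, or whether the calls can be
kept in dimension $\mathcal O(n)$.

\end{document}
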